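# The Price of Semi-Strong Solving: When Variable Branching Forces an Exponential Gap on Random Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-strong solution certifies exact values wherever an optimal player can be led by an arbitrary opponent. Takizawa showed that, on uniform trees of depth $d$ with ideal move ordering, it costs only $O(d)$ times as much as a weak solution. We show that his count is exactly optimal on uniform trees with unrestricted integer utilities, and that it depends on uniformity. We study random trees with independent, identically distributed, bounded branching factors and move losses, where the least branching factor is $a\ge2$. If branching varies and optimal moves are unique, the smallest semi-strong proof is, in expectation, within a constant factor of the certified region and exponentially larger than the smallest weak proof. Our main theorem allows ties and covers every tie-breaking rule: the expected sizes differ exponentially unless the best rule holds the region to the least possible growth rate, $a$ per round. For wide trees we locate a sharp threshold in the frequency of ties between these two cases. Finally, clipping scores to $o(d)$ values, for example to win/draw/loss, always removes the exponential gap in this model. The results concern proof sizes in trees without transpositions.

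## 1 Introduction

A *weak* solution of a game gives the initial value and a strategy that secures it, and a *strong* solution gives the value of every reachable position (Allis 1994). Takizawa (2026) proposed a notion between the two. A *semi-strong* solution gives exact values and moves on the *certified region*, which consists of the positions that arise when one player follows a fixed optimal policy and the other plays freely. A weak strategy may give back what the opponent's mistakes have conceded. A semi-strong policy may not.

On a uniform tree this requirement is cheap. With branching factor $b$, depth $d$ and ideal ordering, alpha–beta visits $\Theta(b^{d/2})$ nodes (Knuth and Moore 1975), and Takizawa's *reopening alpha–beta* visits $O(d\,b^{d/2})$. He proves no lower bound, and leaves open the effects of tie-breaking, of utility granularity, and of mobility, meaning the number of legal moves.

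In a uniform tree, however, all strategies of a player have the same size, so giving back an advantage gains nothing. When mobility varies, a weak strategy can trade its advantage for positions in which the opponent has few moves. An optimal policy can do so only by choosing among tied moves. We determine when this difference changes the growth rate.

**An Informal Size Comparison.** Table 1 lists expected sizes in the random model of Section 2.3. The depth is $d=2n$, and the mobility has minimum $a$ and mean $\mu$. The rates $\gamma$, $\omega$ and $\rho$ are defined in Section 3.

*Table 1. Expected minimum sizes, optimized over all tie-breaking rules.*

| Setting | Weak proof | Certified region | Semi-strong proof |
|---|---|---|---|
| Constant mobility $b$ | $\Theta(b^n)$ | $\Theta(b^n)$ | $\Theta(nb^n)$ |
| Variable mobility, no ties | $O(\gamma^n)$, $\gamma<\mu$ | $\Theta(\mu^n)$ | $\Theta(\mu^n)$ |
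| Few ties (Proposition 3.6(i)) | $\omega^{n+o(n)}$, $\omega<\rho$ | $\rho^{n+o(n)}$ | $\rho^{n+o(n)}$ |
| Many ties (Proposition 3.6(ii)) | $\Theta(a^n)$ | $\Theta(a^n)$ | $\Theta(na^n)$ |
| Scores clipped to $o(n)$ values | $\omega^{n+o(n)}$ | $\omega^{n+o(n)}$ | $\omega^{n+o(n)}$ |

It is known that the best move need not give the cheapest cutoff. Plaat et al. (1996) measured this effect in game-playing programs. Furtak and Buro (2009) computed minimum proofs of trees in linear time and tested fastest-cut-first heuristics on *prefix value game trees*. We use a version of their model, and the refutation rule of Section 3.2 is a heuristic of their kind. These works concern proofs of the root value. Our question is how far every optimal policy must fall behind such proofs.

**Contributions.** We give the exact size of a smallest semi-strong proof, which shows that reopening alpha–beta cannot be improved on uniform trees. For random trees with variable mobility we remove its depth factor. Our main result, Theorem 3.5, is that weak and semi-strong proofs of these trees have the same growth rate only if both rates equal $a$. We then give criteria for the two cases in terms of the frequency of ties, and determine the effect of clipping the scores.

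## 2 Preliminaries and Definitions

This section defines strategy trees, proofs and the random model.

### 2.1 Game Model and Strategy Trees

A game is a finite tree with root $p_0$ in which two players alternate, player 1 first. All terminal positions have depth $d=2n$, and two plies form a *round*. Utilities are zero-sum integers with no prior bound, except in Section 3.5. We write $V(p)$ for the value of $p$ to the side to move, and $V_i(p)$ for its value to player $i$.

The *mobility* $B(p)$ is the number of moves at $p$, and the children of $p$ are written $p1,p2,\dots$. The move from $p$ to a child $q$ has *loss*
$$L(q)=V(p)+V(q)\ge0 .$$
It is optimal exactly when $L(q)=0$.

A *strategy tree* $\sigma$ for player $i$ at $p$ is a subtree rooted at $p$ with one child at each turn of $i$ and all children at each turn of the opponent. Its *size* $\|\sigma\|$ is its number of leaves. When all mobilities are at least 2, it has at most $4\|\sigma\|$ nodes. We call $\sigma$

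- *exact* if every move of $i$ in $\sigma$ is optimal;
- *$s$-safe* if every leaf pays $i$ at least $V_i(p)-s$, and *safe* if this holds with $s=0$.

Along a play, $V_i$ rises by the opponent's losses and falls by those of $i$. A tree is therefore safe exactly when, on every path from its root, the total loss of $i$ never exceeds that of the opponent. In particular, exact trees are safe. In terms of losses, both notions apply to trees that stop at an earlier depth, and both are preserved by truncation and concatenation.

### 2.2 Certified Region and Proofs

A *policy* $\pi$ selects an optimal move at every non-terminal position. Every tie-breaking rule determines a policy, and every policy comes from some rule. Let $R_i(\pi)$ be the exact strategy tree at $p_0$ in which player $i$ follows $\pi$. The certified region is $R(\pi)=R_1(\pi)\cup R_2(\pi)$, and $\|R(\pi)\|$ is its number of terminal positions.

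A set $Q$ of terminal positions *proves* a statement if the statement stays true whenever the utilities outside $Q$ are changed. A solver that is always correct, and that relies only on the utilities it inspects, must inspect such a set, whatever guides its move ordering.

A *weak proof* proves the value of $p_0$. A *semi-strong proof* for $\pi$ proves the value of every position in $R(\pi)$. Let $W_n$ and $S(\pi)$ be their minimum sizes, and put
$$A_n=\min_\pi\|R(\pi)\|,\qquad S_n=\min_\pi S(\pi).$$
The minimizing policy may depend on the whole game.

The following lemma is the classical description of proofs by solution trees (Knuth and Moore 1975; Stockman 1979).

**Lemma 2.1.** *A set $Q$ proves $V_i(p)\ge u$ if and only if it contains the leaves of a strategy tree for $i$ at $p$ that always pays $i$ at least $u$.*

*Proof.* Such a tree guarantees $u$ whatever the other utilities are. Conversely, give $i$ the payoff $u-1$ at every terminal position outside $Q$. Player $i$ can still guarantee $u$, and a strategy that does so reaches only $Q$. ∎

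A weak proof thus contains a safe strategy for each player, and $W_n\le A_n\le S_n$.

### 2.3 Random Trees

Let $B$ be an integer random variable with minimum $a\ge2$, finite maximum $b$ and mean $\mu$. Let $L$ be a bounded nonnegative integer random variable with *tie probability* $\tau=\Pr(L=0)<1$.

Each position independently draws a *label* $(B;L_2,\dots,L_b)$ whose entries are independent copies of these variables. The position has $B$ moves. Move 1 has loss $L_1=0$, and move $j\ge2$ has loss $L_j$. Set $V(p_0)=0$ and $V(pj)=-V(p)+L_j$, and use the numbers at depth $2n$ as utilities. Since every position has a move of loss 0, $V$ is the minimax value.

It is convenient to label all vertices of the complete $b$-ary tree, including those that do not occur in the game. Let $\pi_0$ be the policy that always plays move 1. If $\tau=0$, it is the only policy. Asymptotic notation refers to $n\to\infty$ with the laws of $B$ and $L$ fixed, unless stated otherwise.

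## 3 Methods

We first treat an arbitrary tree, then the policy $\pi_0$ on random trees, and then all policies.

### 3.1 Smallest Semi-Strong Proofs

A *side position* is a position outside $R(\pi)$ whose parent lies in $R(\pi)$. Let $C(q,s)$ be the minimum size of an $s$-safe strategy tree at $q$ for the player to move there, and write $C(q)=C(q,0)$.

**Proposition 3.1 (Size of a smallest proof).** *For every game tree and every policy,*
$$S(\pi)=\|R(\pi)\|+\sum_{q\ \mathrm{side}}C(q,L(q)).$$

*Proof.* A semi-strong proof contains every terminal position of $R(\pi)$. If $q$ is a side position with parent $p$, then proving the value of $p$ proves that $q$ is worth at least $-V(p)=V(q)-L(q)$. By Lemma 2.1 this takes at least $C(q,L(q))$ terminal positions below $q$. The subtrees at side positions are disjoint from each other and from $R(\pi)$, so the contributions add.

Conversely, take the terminal positions just listed and argue upward through $R(\pi)$. At a non-terminal $p\in R(\pi)$, the children in $R(\pi)$ have proved values and include an optimal child. All other children are proved to be no better. Hence the value of $p$ is proved. ∎

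**Remark on canonical moves.** Our upper bounds use safe trees at all side positions. These show that each suboptimal move is strictly suboptimal. They therefore also certify the canonical move when ties are broken by a move order, as in Takizawa's algorithm.

**Corollary 3.2 (Uniform trees).** *Put $f_n(x)=n(x^2-1)x^{n-1}+1$. If all mobilities are at least $a$, then $S(\pi)\ge f_n(a)$ for every policy. Equality holds if all mobilities equal $a$.*

*Proof.* In the uniform case $\|R(\pi)\|=2a^n-1$, and there are $(a-1)(a^k-1)$ side positions at each of the depths $2k$ and $2k+1$. A strategy tree in which the opponent moves $j$ times has size $a^j$. Thus
$$S(\pi)=2a^n-1+(a-1)\Big[\sum_{k=1}^{n}(a^k-1)a^{n-k}+\sum_{k=0}^{n-1}(a^k-1)a^{n-k-1}\Big]=f_n(a).$$
In general, keep $a$ moves at each position, including the move of $\pi$. Each count above is then a lower bound. ∎

Summing Takizawa's node counts (2026, Section 3.2.3) over the terminal level gives exactly $f_n(b)$. With ideal ordering on a uniform tree, reopening alpha–beta therefore inspects the fewest terminal positions possible.

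### 3.2 Removing the Depth Factor

On our random trees, searching move 1 first is an ideal ordering in Takizawa's sense. The kind of a node is then determined by the moves leading to it, so the expected node counts obey his recurrences with $\mu$ in place of $b$. Reopening alpha–beta thus inspects $f_n(\mu)=\Theta(n\mu^n)$ terminal positions in expectation.

Smaller proofs come from the following *mobility-first* rule. After an opponent's move of loss $\ell$, consider the moves of loss at most $\ell$, and choose the first that leaves the opponent the least mobility. Play move 1 at the root of the strategy tree and at the last ply. The resulting tree is safe. Define
$$g(\ell)=\mathbb E\min\{B(pj):j\le B(p),\ L(pj)\le\ell\},\qquad \bar g=\mathbb E\,g(L),\qquad \gamma=\bar g+\frac{\mu-\bar g}{a}.$$

**Proposition 3.3 (Variable mobility with a fixed policy).** *If $a<b$, then $\gamma<\mu$. With $\Gamma=1+\mu/(\mu-\gamma)$, for all $n\ge1$,*
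$$\mathbb EW_n\le2\mu\gamma^{n-1},\qquad 2\mu^n-1=\mathbb E\|R(\pi_0)\|\le\mathbb ES(\pi_0)\le2\mu^n+\Gamma(\mu^2-1)\mu^{n-1}.$$

*Proof.* The minimum defining $g$ always includes $B(p1)$, so $g\le\mu$. With positive probability $L(p2)\le L$ and $B(p2)<B(p1)$. Hence $\bar g<\mu$ and $\gamma<\mu$.

In a mobility-first tree, let $G_j$ count the positions just after the opponent's $j$th move. Thus $G_0=1$ and $\mathbb EG_1=\mu$. Of these $G_j$ positions, $G_{j-1}\le G_j/a$ are reached by move 1. The others are reached by moves whose losses the rule has not yet examined, and these losses are independent copies of $L$. The subtrees at all $G_j$ positions are also unexamined. Therefore
$$\mathbb EG_{j+1}\le\mu\,\mathbb EG_{j-1}+\bar g\,\mathbb E(G_j-G_{j-1})\le\gamma\,\mathbb EG_j .$$
So $c_j:=\mathbb EG_j\le\mu\gamma^{j-1}$ for $j\ge1$. One such tree for each player gives the bound on $W_n$.

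The trees $R_1(\pi_0)$ and $R_2(\pi_0)$ have expected size $\mu^n$ and share one leaf. At each of the depths $2k$ and $2k+1$, the expected number of side positions is at most $(\mu-1)\mu^k$. Whether a position is a side position is independent of its subtree. Since $\sum_jc_j\mu^{-j}\le\Gamma$, the sum in Proposition 3.1 has expectation at most
$$(\mu-1)\Big[\sum_{k=1}^{n}\mu^kc_{n-k}+\sum_{k=0}^{n-1}\mu^kc_{n-k-1}\Big]\le(\mu-1)(\mu^n+\mu^{n-1})\Gamma .\qquad∎$$

The factor $n$ in $f_n(\mu)$ is thus replaced by a constant. When $\tau=0$ there is no other policy, so semi-strong proofs are exponentially larger than weak proofs in expectation.

### 3.3 A Lower Bound for Every Tie-Breaking Rule

With ties, a rule can examine entire subtrees and select the smallest continuation. We have no formula for the resulting growth rate, so the comparison with weak proofs must be made without one.

**Lemma 3.4 (Growth rates).** *The limits*
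$$\omega=\lim_{n\to\infty}(\mathbb EW_n)^{1/n},\qquad \rho=\lim_{n\to\infty}(\mathbb EA_n)^{1/n}=\lim_{n\to\infty}(\mathbb ES_n)^{1/n}$$
*exist, and $a\le\omega\le\rho\le\mu$.*

*Proof sketch; full proof in Appendix A.1.* The expected minimum sizes of safe trees and of exact trees are submultiplicative. A policy that optimizes a fixed number of rounds at a time approaches the rate $\rho$, and its side positions add at most a factor $O(n)$. ∎

**Theorem 3.5 (Exponential gap).** *In the model of Section 2.3, $\omega=\rho$ if and only if $\rho=a$. If $\rho>a$, there is also a constant $c>0$ such that, for all large $n$, with probability at least $1/(3b^2)$,*
$$\|R(\pi)\|\ge e^{cn}\,W_n\quad\text{for every policy }\pi .$$

*Proof sketch; full proof in Appendix A.2.* We permit certain safe suboptimal moves, each independently with probability $t$, and follow the expected minimum strategy size as $t$ goes from 0 to 1. If the growth rate exceeds $a$, an entropy count shows that a smallest strategy is often locally much wider than the minimum mobility requires. At such a place we rearrange the game so that the cheapest continuations lie behind one of the optional moves. Permitting that move then saves a constant fraction of the local size. The rearrangement changes probabilities by a bounded factor, which yields a differential inequality in $t$. ∎

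The use of a local modification inside a differential inequality comes from percolation theory (Aizenman and Grimmett 1991). The statement resembles the theorem of van den Berg and Kesten (1993) on first-passage times, whose strict inequality likewise excludes the case in which minimum weights percolate.

### 3.4 How Many Ties Close the Gap

We next give computable criteria for the two cases of Theorem 3.5. Put $\nu=\Pr(B=a)$ and
$$\phi(z)=\mathbb E(1-\tau z)^{B-1},\qquad F(z)=\nu\,[\,1-(1-z)\phi(z)\,]^a .$$
Let $\zeta$ be the largest fixed point of $F$ in $[0,1]$. It is the limiting probability that optimal moves alone can hold player 1 to mobility $a$ throughout the game. Fixed-point equations of this type for subtrees of branching processes were studied by Pakes and Dekking (1991).

**Proposition 3.6 (Criteria).**

1. *If $\zeta=0$, then $\rho>a$, and hence $\omega<\rho$.*
2. *If $\mu\phi(\zeta)<a$, then $\mathbb EW_n$ and $\mathbb EA_n$ are $\Theta(a^n)$, and $\mathbb ES_n=\Theta(na^n)$.*

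We refer to these as cases (i) and (ii).

*Proof sketch; full proof in Appendix A.3.* In case (i), exact trees of minimum possible size are so unlikely that an excess over $a^r$ compounds every $r$ rounds. In case (ii), a policy can move into such a tree at the first opportunity, and the lines still waiting for one grow at a rate below $a$. ∎

For wide trees the two criteria meet.

**Corollary 3.7 (Sharp threshold).** *Fix $\nu\in(0,1)$, $\beta>1$ and $c>0$. Suppose that $\Pr(B=a)=\nu$, $b\le\beta a$ and $\tau=c\ln a/a$. For all sufficiently large $a$, the ratio $\mathbb ES_n/\mathbb EW_n$ grows exponentially in $n$ if $c\nu<1$, and is $\Theta(n)$ if $c\nu>1$.*

*Proof.* Here $o(\cdot)$ refers to $a\to\infty$. Since $1-(1-z)\phi(z)\le\min(1,bz)$, we always have
$$F(z)\le(bz)^2. \tag{1}$$
Every positive fixed point therefore lies in $[b^{-2},\nu]$.

Let $c\nu<1$. For $z\le\nu$,
$$(1-z)\phi(z)\ge(1-\nu)\nu(1-\tau\nu)^{a-1}=a^{-c\nu+o(1)} .$$
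Hence $F(z)\le\exp(-a^{1-c\nu+o(1)})<b^{-2}$, so $\zeta=0$.

Let $c\nu>1$, and fix $z\in(1/c,\nu)$. Then $\phi(z)\le(1-\tau z)^{a-1}=o(1/a)$, so $F(z)\ge\nu(1-a\phi(z))>z$. Hence $\zeta\ge z$ and $\mu\phi(\zeta)\le\beta a\phi(z)=o(1)$. Apply Proposition 3.6. ∎

### 3.5 Utility Granularity

For an integer $H\ge1$, clip every utility to $[-H,H]$. The case $H=1$ is the win/draw/loss version of the same game. Minimax values are clipped in the same way, so more moves become optimal.

Let $S_n^H$ be the analogue of $S_n$ for the clipped game, where proofs may assume that utilities lie in $[-H,H]$. Weak proofs are unchanged, because the root value is 0 and Lemma 2.1 with $u=0$ needs only the payoff $-1$.

**Theorem 3.8 (Effect of clipping).**

1. *If $H=o(n)$, then $\mathbb ES_n^H=\omega^{n+o(n)}$.*
2. *If $\tau=0$ and $a<b$, there is $c>0$ such that $\mathbb ES_n^H\ge c\,e^{c\min(H,n)}\,\mathbb EW_n$ for all $H,n\ge1$.*

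*Proof sketch; full proof in Appendix A.4.* A safe strategy remains optimal in the clipped game until the clipped value rises, and this happens at most $H$ times in a play. On the other hand, clipping creates no new optimal moves during a number of initial rounds proportional to $H$. ∎

## 4 Numerical Illustration

Take $d=42$ and $L\equiv1$, and compare $B\equiv7$ with $B$ uniform on $\{4,10\}$. Both have $\mu=7$. In the second case $\bar g=4+3(2^{-4}+2^{-10})<4.2$, so $\gamma<4.9$ and $\Gamma<4.34$. Table 2 follows from Corollary 3.2 and Proposition 3.3; it involves no simulation.

*Table 2. Expected terminal positions in units of $7^{21}$, ignoring a difference of one position.*

| Quantity | $B\equiv7$ | $B\in\{4,10\}$ |
|---|---|---|
| Smallest weak proof | 2 | below 0.0016 |
| Certified region | 2 | 2 |
| Smallest semi-strong proof | 144 | between 2 and 32 |
| Reopening alpha–beta, best move first | 144 | 144 |

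Variable mobility makes the smallest semi-strong proof at least 4.5 times smaller. It also raises the overhead relative to weak solving from 72 to more than 1,200.

## 5 Discussion

**Where the Cost Lies.** On uniform trees, almost all of a semi-strong proof consists of refutations outside the certified region. Under the policy $\pi_0$ with variable mobility, the region is a constant fraction of the proof in expectation. The lower bound in Theorem 3.5 applies to the region itself, so better refutations cannot avoid it.

**Tie-Breaking and Granularity.** Takizawa suggested breaking ties by continuation size or mobility. When $a<b$ and Proposition 3.6(ii) applies, this reduces the expected region from $\Theta(\mu^n)$ to $\Theta(a^n)$. When ties are rare, no rule reaches the weak rate. With variable mobility and no ties, the gap is exponential if the score range is proportional to the game length, and subexponential for win/draw/loss.

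**Scope.** Our trees have no transpositions, and the mobility of a position is independent of the loss of the move leading to it. We make no claim about the counts for Othello or Connect Four. The upper bounds select moves using exact losses, so they measure the size of a proof rather than the work of finding it.

**Open Questions.** The criteria of Proposition 3.6 do not cover all parameters. We also do not know whether $\mathbb ES_n=O(\mathbb EA_n)$ holds whenever $\rho>a$. Proposition 3.3 proves this for $\tau=0$.

## 6 Conclusions

Reopening alpha–beta with ideal ordering is exactly optimal on uniform trees with unrestricted utilities. On random trees with variable mobility its depth factor can be removed, but the overhead relative to weak solving becomes exponential in expectation. No tie-breaking rule prevents this unless optimal moves alone attain the least possible growth rate. Clipping the scores to a sublinear range restores equal growth rates.

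## A Detailed Proofs for Selected Section 3 Results

We use three quantities for player 2 in a game of $n$ rounds:

- $X_n$ is the minimum size of a safe strategy tree at $p_0$.
- $Y_n$ is the minimum size of an exact strategy tree at $p_0$.
- $U_n$ is the minimum of $\|\sigma\|+\sum_qC(q)$ over exact strategy trees $\sigma$ at $p_0$, where $q$ ranges over positions outside $\sigma$ whose parent is in $\sigma$.

Their expectations are $x_n$, $y_n$ and $u_n$, and all equal 1 for $n=0$. Truncation gives $X_{n+1}\ge aX_n$ and $Y_{n+1}\ge aY_n$.

### A.1 Detailed Proof of Lemma 3.4

Choose a smallest safe tree for the first $m$ rounds, and attach a smallest safe tree for $n$ further rounds at each leaf. The first choice depends only on labels above depth $2m$, so $x_{m+n}\le x_mx_n$. Likewise $y_{m+n}\le y_my_n$. By Fekete's lemma, the limits
$$\omega=\lim x_n^{1/n}=\inf x_n^{1/n},\qquad\rho=\lim y_n^{1/n}=\inf y_n^{1/n}$$
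exist. Since $a^n\le x_n\le y_n\le\mu^n$, we have $a\le\omega\le\rho\le\mu$.

Player 1 can play move 1, act as the second player for $n-1$ rounds, and then allow every final reply. The last step multiplies the size by at most $b$. The refutations counted in $U_{n-1}$ extend to the final ply by move 1 without growing. Exact trees for the two players constrain different positions, so they extend to a single policy. Using Proposition 3.1, and noting that no child of $p_0$ is a side position, we obtain
$$x_n\le\mathbb EW_n\le(b+1)x_n,\qquad y_n\le\mathbb EA_n\le(b+1)y_n,\qquad\mathbb ES_n\le u_n+bu_{n-1}. \tag{2}$$
The same construction shows that $\mathbb EC(q)\le bx_k$ when $2k$ plies remain at $q$.

It remains to bound $u_n$. Fix $r$. Use a smallest exact tree for the first $r$ rounds, and attach minimizers of $U_{n-r}$. Bound the refutations in the first $r$ rounds by summing $C(q)$ over all vertices at depths $2,4,\dots,2r$, of which there are at most $b^{2r+1}$. This gives
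$$u_n\le y_ru_{n-r}+b^{2r+2}x_n .$$
Since $x_n\le y_n=O(y_r^{n/r})$, it follows that $u_n=O(n\,y_r^{n/r})$. Letting $r\to\infty$ gives $\limsup u_n^{1/n}\le\rho$. Together with (2) and $A_n\le S_n$, this proves the lemma. ∎

### A.2 Detailed Proof of Theorem 3.5

If $\rho=a$, then $\omega=\rho$ by Lemma 3.4. Assume $\rho>a$. Choose $r\ge2$ so large that, with $m=a^{r-1}$,
$$a_r:=(3bm)^{1/r}<\rho .$$
Fix $\ell>0$ in the support of $L$, and take $n=kr$.

**Interpolation.** Call the vertices at depths $0,2r,\dots,2(k-1)r$ *block roots*. Give each block root $v$ an independent *switch* that is on with probability $t$. A *configuration* consists of all labels and switches. The move from $v2$ to $v22$ is an *open shortcut* if the switch at $v$ is on and $L(v2)=L(v22)=\ell$.

A strategy tree for player 2 is *admissible* if each move of player 2 in it is optimal or an open shortcut. For a vertex $w$ of even depth, let $Z(w)$ be the minimum size of an admissible tree at $w$. It depends only on the configuration in the subtree at $w$. Put $Z=Z(p_0)$ and $z(t)=\mathbb EZ$.

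A shortcut directly follows an opponent's move of equal loss, so admissible trees at $p_0$ are safe. Hence
$$z(0)=y_n,\qquad z(1)\ge x_n .$$
Let $D_v\ge0$ be the value of $Z$ with the switch at $v$ off, minus its value with that switch on. Differentiating the polynomial $z(t)$ one switch at a time gives the Margulis–Russo formula
$$-z'(t)=\sum_v\mathbb ED_v . \tag{3}$$

For each configuration fix a smallest admissible tree $\sigma$ at $p_0$. By minimality, its part below any $w\in\sigma$ of even depth has size $Z(w)$. An *entry* of a block root $v$ is a node of $\sigma$ two plies below $v$. The *exits* of this entry are its descendants in $\sigma$ that lie $2r$ plies below $v$. An entry is *wide* if it has at least $3m$ exits. Let
$$\Sigma=\sum_{w\text{ a wide entry}}Z(w).$$

**Step 1: A large strategy has many wide entries.** Choose a leaf of $\sigma$ uniformly. Reveal its path block by block, giving first the entry and then the exit. There are at most $b$ choices of entry. There are fewer than $3m$ choices of exit if the entry is not wide, and at most $b^r$ in any case. The path passes through an entry $w$ with probability $Z(w)/Z$. With $h=k\ln(3bm)=n\ln a_r$, the chain rule for entropy gives
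$$\ln Z\le h+(r\ln b)\,\Sigma/Z .$$
Multiply by $Z$ and take expectations. By convexity of $x\ln x$,
$$z(t)\,(\ln z(t)-h)\le(r\ln b)\,\mathbb E\Sigma . \tag{4}$$

**Step 2: A wide entry can be turned into a useful shortcut.** Call two configurations *$v$-equivalent* if one arises from the other by

- changing labels in the subtree at $v$ on vertices fewer than $2r$ plies below $v$, and
- permuting the $b^{2r}$ subtrees rooted $2r$ plies below $v$, together with their labels and switches.

We claim that, if $w$ is a wide entry of $v$, then some $v$-equivalent configuration has $D_v\ge Z(w)/3$. Here and in the rest of this step, $Z$ and $Z(\cdot)$ denote values in the original configuration.

Perform the following operations, carrying $\sigma$ along with each exchange. The loss of a move belongs to the parent's label and stays in place when subtrees are exchanged.

1. For each $j\le B(v)$, exchange the subtree at $vj1$ with the subtree at the child of $vj$ chosen by $\sigma$. Set the losses of moves $2,\dots,b$ at $vj$ to $\ell$.
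2. Exchange two subtrees at children of $v$, if necessary, so that $w$ sits at $v21$. Set $L(v2)=\ell$.
3. In the subtree at $v22$, set the mobility to $a$ on all vertices fewer than $2r$ plies below $v$. If player 2 always plays move 1 from $v22$, play now reaches exactly $m$ vertices that lie $2r$ plies below $v$.
4. Exchange the subtrees at these $m$ vertices with the subtrees at the $m$ exits of $w$ that have the smallest values of $Z(\cdot)$.

The result is $v$-equivalent to the original configuration. Let $M$ be the total value of the $m$ chosen exits. The values of all exits of $w$ sum to $Z(w)$, and there are at least $3m$ of them, so $M\le Z(w)/3$.

Suppose that the switch at $v$ is on. Follow $\sigma$, except that at $v2$ we take the shortcut, play move 1 until the block ends, and continue with smallest admissible trees in the $m$ relocated subtrees. This tree is admissible and has size $Z-Z(w)+M$.

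Suppose that the switch is off. After operations 1 and 2, move 1 is the only admissible move at each $vj$, so the minimum size at $v$ is exactly $Z(v)$. No admissible tree at $v$ enters $v22$. Operations 3 and 4 therefore affect this minimum only through the $m$ chosen exits, whose values fall by at most $M$ in total. The minimum size at $v$ is thus at least $Z(v)-M$. The minimum size at $p_0$ is obtained from that at $v$ by taking sums and minima with unchanged quantities, so it is at least $Z-M$.

Subtracting gives $D_v\ge Z(w)-2M\ge Z(w)/3$, as claimed.

**Step 3: The rearrangement has bounded cost.** Let $0<t<1$, let $\lambda>0$ be the least probability of a possible label, and put $J=b^{2r}$. Condition on a $v$-equivalence class. The changeable labels, of which there are fewer than $J$, keep their original independent laws. Independently of them, the arrangement of the $J$ subtrees is uniform over at most $J!$ possibilities. Every configuration in the class therefore has conditional probability at least
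$$\kappa=\lambda^J/J! ,$$
which depends on neither $n$ nor $t$.

The conditional mean of $D_v$ is thus at least $\kappa$ times its maximum over the class. A block root has at most $b$ entries. By Step 2, every configuration in the class satisfies
$$\mathbb E[D_v\mid\text{class}]\ge\frac{\kappa}{3b}\sum_{w\text{ a wide entry of }v}Z(w).$$
Take expectations, sum over $v$ and use (3) to obtain
$$-z'(t)\ge\frac{\kappa}{3b}\,\mathbb E\Sigma . \tag{5}$$

**Step 4: Integration.** Put $\delta=\kappa/(3br\ln b)$ and $\psi(t)=\ln z(t)-h$. By (4) and (5), $\psi'\le-\delta\psi$ on $(0,1)$. Hence $e^{\delta t}\psi(t)$ is nonincreasing, and
$$\ln x_n-h\le e^{-\delta}(\ln y_n-h).$$
Divide by $n$ and let $k\to\infty$. Since $\rho>a_r$,
$$\ln(\omega/a_r)\le e^{-\delta}\ln(\rho/a_r)<\ln(\rho/a_r).$$
Thus $\omega<\rho$.

**Step 5: The probability bound.** Let $K$ be the number of optimal moves at a position, and put $\eta=\Pr(K=1)>0$. The variable $Y_{n+1}$ is a sum of $B$ independent terms, each distributed as the minimum of $K$ independent copies of $Y_n$. When $K\ge2$, the square of that minimum is at most the product of two independent copies. Hence
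$$\mathbb EY_{n+1}^2\le\mu(\eta\,\mathbb EY_n^2+y_n^2)+\mathbb E[B(B-1)]\,y_n^2\le\mu\eta\,\mathbb EY_n^2+b^2y_n^2 .$$
Also $y_{n+1}\ge\mu\eta y_n$ and $y_{n+1}\ge2y_n$. Therefore
$$\frac{\mathbb EY_{n+1}^2}{y_{n+1}^2}\le\frac12\cdot\frac{\mathbb EY_n^2}{y_n^2}+\frac{b^2}{4},$$
and by induction $\mathbb EY_n^2\le b^2y_n^2/2$. The Paley–Zygmund inequality gives $\Pr(Y_n\ge y_n/2)\ge1/(2b^2)$.

Fix $\theta\in(\omega,\rho)$. By Markov's inequality, $\Pr(W_n>\theta^n)\to0$. Since $\|R(\pi)\|\ge Y_n$ for every $\pi$ and $y_n\ge\rho^n$, any positive $c<\ln(\rho/\theta)$ has the stated property. ∎

### A.3 Detailed Proof of Proposition 3.6

Call a position with $k$ full rounds remaining *narrow* if player 2 has an exact strategy tree of size $a^k$ there. Let $\zeta_k$ be the probability of this event. A non-terminal position is narrow exactly when it has mobility $a$ and each child has an optimal move to a narrow position. Hence $\zeta_0=1$ and $\zeta_{k+1}=F(\zeta_k)$. Since $F$ is continuous and increasing, $\zeta_k$ decreases to $\zeta$.

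*Case (i).* By (1), $b^2\zeta_{k+1}\le(b^2\zeta_k)^2$. Since $\zeta_k\to0$, the convergence is doubly exponential. Choose $r$ such that $\zeta_{r-1}\le\varepsilon/2$, where $\varepsilon=b^{-4r}$. Put $\theta=a^r+1$. We show by induction on $j$ that
$$\Pr(Y_{jr}<\theta^j)\le\varepsilon .$$
This holds for $j=0$.

In a game of $(j+1)r$ rounds, call a vertex at depth $2r$ *bad* if it has an exact tree for player 2 of size below $\theta^j$. These $b^{2r}$ events are independent, so two or more occur with probability at most $b^{4r}\varepsilon^2/2=\varepsilon/2$. Except with probability $\zeta_{r-1}\le\varepsilon/2$, we also have
$$Y_r\ge aY_{r-1}\ge a(a^{r-1}+1)\ge\theta+1 .$$
Outside these two exceptional events, every exact tree contains at least $\theta$ vertices at depth $2r$ that are not bad. Its size is then at least $\theta^{j+1}$, which completes the induction. It follows that $\rho\ge\theta^{1/r}>a$.

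*Case (ii).* The hypothesis gives $\phi(\zeta)<1$, so $\zeta>0$. In a game of $n+1$ rounds, use the following choice at each child of the root. If an optimal move other than move 1 leads to a narrow position, take the first such move. Otherwise take move 1. The second alternative has probability $\phi(\zeta_n)\le\phi(\zeta)$ and is independent of the subtree reached by move 1. Hence
$$y_{n+1}\le\mu\,(a^n+\phi(\zeta)y_n).$$
Since $\mu\phi(\zeta)<a$, we get $a^n\le x_n\le y_n=O(a^n)$. By (2), $\mathbb EW_n$ and $\mathbb EA_n$ are $\Theta(a^n)$.

Let $u_n^*$ be the expectation of $U_n$ given that the root is narrow. Given a narrow root with $n+1$ rounds remaining, each of its $a$ children is conditioned only on having an optimal move to a narrow position. That event has probability at least $\zeta$. The first such move leads to a tree with the law of a narrow tree, and refuting the other moves has conditional expected cost at most $b^2x_n/\zeta$. Thus
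$$u_{n+1}^*\le a\,(u_n^*+b^2x_n/\zeta),$$
so $u_n^*=O(na^n)$. The choice described above now gives
$$u_{n+1}\le\mu\,(u_n^*+\phi(\zeta)u_n+b^2x_n),$$
so $u_n=O(na^n)$. The upper bound on $\mathbb ES_n$ follows from (2), and the lower bound from Corollary 3.2. ∎

### A.4 Detailed Proof of Theorem 3.8

*Part 1.* The lower bound follows from $S_n^H\ge W_n$.

For the upper bound, fix $r$ and divide the game into blocks of $r$ rounds. At the start of a block, player 2 selects a smallest safe $r$-round tree of the unclipped game. Player 2 follows it while the clipped value equals its value at the start of the block. Once the clipped value rises, player 2 plays move 1 until the block ends. Move 1 is also used in a final incomplete block.

All these moves are optimal in the clipped game, because the safe tree never falls below its starting value and move 1 preserves the value. Along any play the clipped value for player 2 is therefore a nondecreasing integer in $[0,H]$. It rises in at most $H$ blocks.

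From the start of a block, the expected number of end positions with unchanged clipped value is at most $x_r$, since they are leaves of the selected tree. There are at most $b^r$ other end positions. Summing over the possible sets of blocks with a rise, the expected number of positions after $j$ blocks is at most
$$\sum_{i\le\min(H,j)}\binom ji b^{ri}x_r^{\,j-i}\le E_n\,x_r^{\,j},\qquad E_n:=\sum_{i\le H}\binom ni b^{ri}=e^{o(n)} .$$

Safe trees remain safe after clipping. As in Appendix A.1, the refutations in the block that follows each of these positions have expected size at most $b^{2r+2}x_{n-jr}=O(x_r^{\,n/r-j})$. The strategy and all its refutations thus have expected size $O(nE_nx_r^{\,n/r})$.

Player 1 is handled as in (2), and the sufficiency half of Proposition 3.1 applies to the clipped game without change. Hence $\limsup(\mathbb ES_n^H)^{1/n}\le x_r^{1/r}$. Let $r\to\infty$.

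*Part 2.* Let $\ell_{\max}$ be the largest possible loss, and put $j=\min(n,\lfloor(H-1)/\ell_{\max}\rfloor)$. Consider $R_2(\pi)$ for any policy $\pi$ of the clipped game.

While $V_2\in[0,H-1]$, every move of positive loss by player 2 lowers the clipped value. Since $\tau=0$, player 2 must then play move 1. Each round raises $V_2$ by at most $\ell_{\max}$, so by induction $V_2$ stays in $[0,H-1]$ for the first $j$ rounds. The positions of $R_2(\pi)$ at depth $2j$ are therefore the same for all $\pi$. They are determined by the labels above them, and their expected number is $\mu^j$.

Below each such position $w$, the tree $R_2(\pi)$ guarantees a clipped payoff of at least $V_2(w)\ge0$. It therefore guarantees the same unclipped payoff, and is safe. A semi-strong proof contains all its leaves. Using $x_n\le x_jx_{n-j}$, the bound $x_j\le\mu\gamma^{j-1}$ from the proof of Proposition 3.3, and (2), we obtain
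$$\mathbb ES_n^H\ge\mu^jx_{n-j}\ge\frac{\mu^j}{x_j}\,x_n\ge\Big(\frac\mu\gamma\Big)^{j-1}\frac{\mathbb EW_n}{b+1}.$$
Since $\gamma<\mu$ and $j\ge\min(H,n)/\ell_{\max}-1$, the claim follows. ∎
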